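# Optimal Generalization Bounds from the Histogram of Local Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport-based generalization bounds charge each region of the domain for the steepest point of the learned function in that region. We determine, up to constants, the best bound that depends only on the histogram of the function's pointwise slopes. For $\alpha$-Hölder slopes in dimension $d\ge2$ with $d>2\alpha$, it is a truncated power mean of order $d/(d-\alpha)$, and a matching lower bound holds for every histogram. For Lipschitz slopes in the plane, no power mean gives the answer. The optimal large-sample bound is the root mean square slope times $\sqrt{(1+h)\log N/N}$, where $h$ is the Shannon entropy of the way the mean square is spread over dyadic bins. In particular, functions with bounded mean square slope generalize at the exact rate $\sqrt{\log N\log\log N/N}$. We also improve the agnostic rate for average Hölder smoothness from $N^{-\alpha/(d+2\alpha)}$ to the optimal $N^{-\alpha/(d+\alpha)}$.

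## 1. Introduction

Training error is informative only when it is close to the expected error. For a loss function $g$ chosen after seeing $N$ samples, the difference is at most the Lipschitz constant of $g$ times the cost of transporting the empirical measure to the true one. A single steep spot can ruin this estimate.

Hou, Kassraie, Kratsios, Krause and Rothfuss (2023) therefore work cell by cell in a fixed partition $\mathbf P$. For $d>2\alpha$, the leading term of their Theorem 10 has the form
$$\frac CN\sum_{P\in\mathbf P}\operatorname{diam}(P)^\alpha\,N_P^{1-\alpha/d}\,\mathrm{Lip}_\alpha(g|P),\tag{1}$$
where $N_P$ counts the samples in $P$ and $\mathrm{Lip}_\alpha(g|P)$ is the Hölder constant there. (They write $\operatorname{diam}(P)$. We use the power dictated by scaling, which is the same for $\alpha=1$.)

They motivate (1) with histograms of local Lipschitz constants of trained networks, which show many small values and a few large ones. Yet (1) still pays for the steepest point of every cell. We ask what the best bound is when the histogram of pointwise slopes is given. The answer has three parts.

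1. The factor $N_P^{1-\alpha/d}\mathrm{Lip}_\alpha(g|P)$ can be replaced by the $\ell^{d/(d-\alpha)}$ norm of the slopes at the training points in $P$. Outlying points can be discarded at cost $2/N$ each.
2. For $d>2\alpha$, no better use of the histogram is possible. This holds for every histogram and every $N$.
3. In the plane, where both experiments of Hou et al. take place, the optimal bound also contains an entropy of the histogram. As a result, the global Lipschitz constant $L$ survives averaging, through a factor $\sqrt{\log\log L}$.

**Outline.**

- Section 3 gives the pointwise version of (1) (Theorem 3).
- Section 4 presents the resulting sharp rates (Corollaries 4 and 5).
- Section 5 states the main result (Theorem 6) and outlines its proof.
- Appendices A and B contain the proofs and helper lemmas.

## 2. Related Work

Rates for Hölder classes go back to Dudley (1969); see also Fournier and Guillin (2015). Hou et al. use the versions of Kloeckner (2020), which give $\log N/\sqrt N$ for Lipschitz functions in the plane. The sharp planar rate $\sqrt{\log N/N}$ is due to Ajtai, Komlós and Tusnády (1984), and Talagrand (1992) extended the upper bound to all distributions on the square. For uniform data, finer results include exact asymptotics (Armegioiu et al., 2026) and the exponent $3/4$ associated with total variation constraints (Leighton and Shor, 1989; Cheng et al., 2026). Our planar lower bound comes from highly non-uniform data.

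The pointwise slope we use, and learning under a bound on its mean, were studied by Ashlagi, Gottlieb and Kontorovich (2021). The closest results are those of Hanneke, Kontorovich and Kornowski (2023, 2024). Up to logarithms, they obtain the minimax rate $N^{-\alpha/(d+\alpha)}$ for noiseless labels and the uniform convergence rate $N^{-\alpha/(d+2\alpha)}$ for arbitrary labels. Corollary 5 closes this gap and removes the logarithms. We know of no earlier characterization for general histograms.

Several tools are borrowed:

- Dyadic cubes adapted to a measure, combined with Hölder's inequality, follow Birman and Solomyak (1967).
- Lemma 8 is a variant of McShane's extension. Ashlagi et al. also use slope-preserving extensions.
- Lemma 11 combines the estimate of Dorronsoro (1985) with a stopping argument in the style of David and Semmes (1993).
- Each block of the planar construction uses the stopped sum of bumps of Ajtai, Komlós and Tusnády.

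The main new ingredients are the interleaving of these blocks and the weighted inequality in Lemma 12 that matches it.

## 3. A Pointwise Bound on the Generalization Error

Let $Z_1,\dots,Z_N$ be independent with law $\mu$ on $\mathcal Z$, and let $\mu^N$ be their empirical measure. We write
$$\mathrm{gap}(g)=\int g\,d\mu-\int g\,d\mu^N .$$

**Assumption 1.** The domain $\mathcal Z\subset\mathbb R^d$ is compact, $d\ge2$, and $0<\alpha\le1$.

Thus either $d>2\alpha$ or $(d,\alpha)=(2,1)$, which we call the *planar case*. Set
$$p_*=\frac d{d-\alpha}.$$
Throughout, $\log x=\max\{1,\ln x\}$ and $a\wedge b=\min\{a,b\}$. Constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $d$, $\alpha$ and, when present, $p$. Functions are Borel. To avoid measurability questions, suprema may be read over an arbitrary countable class.

**Definition 2.** For $g$ defined on a set $P$, its *slope* at $z\in P$ is
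$$\Lambda_{g|P}(z)=\sup_{y\in P\setminus\{z\}}\frac{|g(y)-g(z)|}{|y-z|^\alpha}.$$
We write $\Lambda_g$ when $P$ is the whole domain of $g$. The *histogram* of $g$ is the law of $\Lambda_g(Z)$ for $Z\sim\mu$.

The local constant $\mathrm{Lip}_\alpha(g|P)$ is the supremum of $\Lambda_{g|P}$. Put $\kappa(n)=1$ if $d>2\alpha$, and $\kappa(n)=\sqrt{\log n\,\log\log n}$ in the planar case.

**Theorem 3 (Pointwise localized bound).** *Let $\mathbf P$ be a data-independent partition of $\mathcal Z$ into $k$ Borel cells. With probability at least $1-\delta$, every $g:\mathcal Z\to[0,1]$ and every $S\subset\{1,\dots,N\}$ satisfy*
$$\mathrm{gap}(g)\le\frac CN\sum_{P\in\mathbf P}\kappa(N_P)\operatorname{diam}(P)^\alpha\Big(\sum_{i\in S:\,Z_i\in P}\Lambda_{g|P}(Z_i)^{p_*}\Big)^{1/p_*}+\frac{2(N-|S|)}N+C\sqrt{\frac{k+\ln(1/\delta)}N}.$$

Keeping all samples and replacing each slope by its supremum recovers (1). In the plane, $\kappa(N_P)$ also improves the factor $\log N_P$ of Hou et al. No global regularity of $g$ is assumed.

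## 4. Key Properties of the Bound

### 4.1 Average vs. Worst-Case Regularity

Let $\nu$ stand for either $\mu$ or $\mu^N$. For $p,L\in[1,\infty]$, define
$$\Gamma_N(p,L)=\sup_\mu\,\mathbb E\sup\Big\{\mathrm{gap}(g):\ g:[0,1]^d\to[0,1],\ \|\Lambda_g\|_{L^p(\nu)}\le1,\ \mathrm{Lip}_\alpha(g)\le L\Big\}.$$

**Corollary 4 (Sharp rates under a moment bound).** *For both choices of $\nu$, the order of $\Gamma_N(p,\infty)$ is given by Table 1. In the planar case, uniformly in $L$,*
$$\Gamma_N(2,L)\asymp\sqrt{\frac{\log N\cdot\log\log(L\wedge N)}N}.$$

| Setting | Moment | Rate |
|---|---|---|
| both cases | $p<p_*$ | $N^{-\alpha p/(d+\alpha p)}$ |
| $d>2\alpha$ | $p\ge p_*$ | $N^{-\alpha/d}$ |
| planar | $p=2$ | $\sqrt{\log N\log\log N/N}$ |
| planar | $p>2$ | $\sqrt{\log N/N}$ |

*Table 1: Rates for Corollary 4.*

Hence the order $p_*$ of the power mean in Theorem 3 cannot be lowered, and neither can the order of $\kappa$, even for a single cell.

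### 4.2 Noisy vs. Noiseless Labels

Consider data $(x,y)\in[0,1]^d\times[0,1]$. Let $\mathfrak R(f)=\mathbb E|f(x)-y|$, and let $\hat{\mathfrak R}$ be the corresponding training error. Let $\mathcal F_M$ consist of all $f:[0,1]^d\to[0,1]$ with $\mathbb E\Lambda_f(x)\le M$.

**Corollary 5 (Agnostic rate for average smoothness).** *For $1\le M\le N^{\alpha/d}$ and every joint distribution,*
$$\mathbb E\sup_{f\in\mathcal F_M}|\mathfrak R(f)-\hat{\mathfrak R}(f)|\lesssim M^{d/(d+\alpha)}N^{-\alpha/(d+\alpha)}.$$
*Every learner has expected risk at least of this order on some distribution with $y=f(x)$ and $f\in\mathcal F_M$.*

## 5. Main Result

We describe a histogram by a finite random variable $X\ge1$. The lower bound $1$ reflects the normalization of the domain and range. The worst gap compatible with $X$ is
$$G_N(X)=\sup_\mu\,\mathbb E\sup\Big\{\mathrm{gap}(g):\ g:[0,1]^d\to[0,1],\ \mu(\Lambda_g>t)\le\mathbb P(X>t)\ \text{for all }t\Big\}.$$
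Any distribution-free bound on the expected gap that sees only this tail information is at least $G_N(X)$.

Two functionals describe $G_N$. The first is a truncated power mean,
$$\Phi_N(X)=\inf_{\tau\ge0}\Big\{\mathbb P(X>\tau)+N^{-\alpha/d}\|X\wedge\tau\|_{p_*}\Big\}.$$
For the second, let $\mathrm{lev}(x)$ be the least integer $l\ge0$ with $x\le2^l$. For bounded $X\ge0$, put
$$w_l=4^l\,\mathbb P(\mathrm{lev}(X)\ge l),\qquad W=\sum_lw_l,\qquad\Psi(X)^2=\sum_lw_l\ln\frac{eW}{w_l}.$$
Here $\mathbb EX^2\le W\lesssim1+\mathbb EX^2$. Moreover $\Psi^2=W(1+h)$, where $h$ is the Shannon entropy of $(w_l/W)_l$. By Gibbs' inequality,
$$\Psi(X)^2=\min\Big\{\sum_lw_l\ln(e/u_l):\ u_l\ge0,\ \sum_lu_l\le1\Big\}.\tag{2}$$
In particular, $\Psi$ is monotone under stochastic domination.

**Theorem 6 (The optimal bound for each histogram).**

*(i) If $d>2\alpha$, then $G_N(X)\asymp\Phi_N(X)$ for all $X$ and $N$. The lower bound also holds in the planar case.*

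*(ii) In the planar case, let $1\le X\le L<\infty$. Then*
$$G_N(X)\lesssim\Psi(X)\sqrt{\log N/N}.$$
*The reverse inequality holds whenever $\log N\ge C_0\log^2L$, for an absolute constant $C_0$.*

The upper bounds come from the following inequalities, which also apply to the empirical histogram.

**Proposition 7.** *Let $\mu$ be a probability measure on $[0,1]^d$. In each part below there is a random variable $\Xi\ge0$, not depending on $g$, with $\mathbb E\Xi\lesssim1$, such that the inequality holds for both choices of $\nu$.*

*(i) Let $1\le p\le p_*$, $\gamma=\alpha p/(d+\alpha p)$ and $\theta=\gamma d/\alpha$. If $\gamma<1/2$, every $\alpha$-Hölder $g:\mathbb R^d\to[0,1]$ satisfies*
$$\mathrm{gap}(g)\le\Xi\,N^{-\gamma}\|\Lambda_g\|_{L^p(\nu)}^\theta .$$

*(ii) In the planar case, every Lipschitz $g:\mathbb R^2\to\mathbb R$ satisfies*
$$\mathrm{gap}(g)\le\Xi\,\Psi(\Lambda_g)\sqrt{\log N/N},$$
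*where $\Lambda_g$ is regarded as a random variable under $\nu$.*

Note that $\theta\le1$, and that $p=p_*$ gives $\gamma=\alpha/d$ and $\theta=1$.

### 5.1 Geometric Interpretation

Informally, a steep point contributes to the gap only if it has empty space around it. When $d>2\alpha$, only the finest scale matters, and the bins of the histogram compete for volume. Allocating that volume optimally produces the exponent $p_*$.

In the plane all scales contribute, so the shared resource is area times number of scales. A group of points that occupies area $v$ during $t$ scales contributes in proportion to $\sqrt{vt}$. It can then retreat to one sixteenth of its area and stay sixteen times longer. This contributes the same amount again without raising its slope, and steeper groups can use the vacated area. A group with a share $u$ of the resource can retreat about $\ln(1/u)$ times, which is the source of the entropy.

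### 5.2 Proof Outline for Theorem 6

**Step 1: Truncation.** We replace $g$ by a Hölder function with no larger slopes.

**Step 2: Summation over cubes.** For $d>2\alpha$, we telescope over dyadic cubes grouped by mass. In the plane we telescope affine approximations. We then apply Cauchy–Schwarz, weighting each square by the number of its ancestors at the same slope level.

**Step 3: Constructions.** Separated grids give the lower bound in (i). Interleaved families of nested triangles give the lower bound in (ii).

## 6. Conclusion

The local constants in (1) can be replaced by a truncated power mean of pointwise slopes, and for $d>2\alpha$ this exhausts the information in the histogram. In the plane an entropy factor is both necessary and sufficient.

Our lower bounds use distributions that depend on $N$, so further knowledge of $\mu$ may still help. We have not treated $d=1$. In the plane, Corollary 4 is sharp for all $L$, but we have not determined $G_N(X)$ for each individual histogram when $\log N<C_0\log^2L$.

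## Appendix A. Proofs

We use the Chernoff, Rosenthal, Efron–Stein and McDiarmid inequalities, symmetrization and contraction in their standard forms (Boucheron, Lugosi and Massart, 2013).

### A.1 Proof of Theorem 3

Consider first one cell containing $n\ge1$ samples, rescaled to have diameter one and lie in $[0,1]^d$. Cells of diameter zero contribute nothing. Suppose $s$ samples are discarded. If $2s\ge n$, then $n\,\mathrm{gap}(g)\le2s$.

Otherwise let $\tau$ be the $(s+1)$-th largest retained slope, which we may assume finite. At most $2s$ samples have slope above $\tau$, and
$$\sum_{i\le n}(\Lambda_g(Z_i)\wedge\tau)^{p_*}\le2\sum_{i\in S}\Lambda_g(Z_i)^{p_*}.$$
Apply Lemma 8 and then Proposition 7 with the empirical measure. In the planar case, apply the proposition to the truncated function divided by its empirical root mean square slope. If that mean is zero, the function is constant. The normalized slopes at the samples are at most $\sqrt n$, so uniform $u$ in (2) gives $\Psi^2\lesssim\log\log n$.

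By Markov's inequality for $\Xi$, with probability at least $1/2$,
$$n\,\mathrm{gap}(g)\le C\kappa(n)\Big(\sum_{i\in S}\Lambda_g(Z_i)^{p_*}\Big)^{1/p_*}+2s\qquad\text{for all }g,S.$$

Now condition on the cell of each sample. Let $U_P\ge0$ be the supremum over $g,S$ of the left side minus the right side, for the conditional distribution on $P$. Changing one sample changes $U_P$ by at most $3$, since that sample can be discarded. Thus $\operatorname{Var}U_P\lesssim N_P$. As $\mathbb P(U_P=0)\ge1/2$, this gives $\mathbb EU_P\lesssim\sqrt{N_P}$.

After undoing the rescaling, $\mathrm{gap}(g)$ exceeds the first two terms of the theorem by at most
$$\frac1N\sum_PU_P+\sum_P|\mu(P)-\mu^N(P)|.$$
Both terms have mean $\lesssim\sqrt{k/N}$. McDiarmid's inequality, applied conditionally to the first and unconditionally to the second, finishes the proof. ∎

### A.2 Proof of Proposition 7 and the Upper Bounds in Theorem 6

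We use the tree $\mathcal T$ and the notation of Appendix B.2. Let $\mathcal T_n$ consist of its cubes of generation less than $n$. A *leaf* is a child of a cube of $\mathcal T_n$ that is not itself in $\mathcal T_n$. For any approximants $g_Q$, on $Q_0=[0,1]^d$ we have
$$g=g_{Q_0}+\sum_{Q\in\mathcal T_n}\ \sum_{Q'\text{ child of }Q}(g_{Q'}-g_Q)\mathbf 1_{Q'}+\sum_{Q'\text{ leaf}}(g-g_{Q'})\mathbf 1_{Q'}.\tag{3}$$
The oscillation of $g$ on $Q$ is $\lesssim\lambda_Q\ell_Q^\alpha$.

**Part (i).** Let $g_Q$ be the value at the center of $Q$. The oscillation is also at most one, hence $\lesssim(\lambda_Q\ell_Q^\alpha)^\theta$. The contribution of leaves of generation $n$ tends to zero as $n\to\infty$, by uniform continuity. Lemma 9(b,c) and Lemma 10 therefore give
$$\mathrm{gap}(g)\lesssim\frac1N\sum_{Q\in\mathcal T}\xi_Q\sqrt{m_Q}\,(\lambda_Q\ell_Q^\alpha)^\theta\lesssim N^{-\gamma}\|\Lambda_g\|^\theta_{L^p(\nu)}\sum_{j\ge0}2^{j(\gamma-1/2)}\Xi_j .$$
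The last sum has bounded mean because $\gamma<1/2$.

**Part (ii).** Take $n=1+\lceil\log_2N\rceil$. Let $g_Q$ be the best affine approximation in $L^2(Q)$, with root mean square error $b_Q$. Equivalence of norms on affine functions gives
$$\sup_{Q'}|g_{Q'}-g_Q|\lesssim b_Q,\qquad\sup_Q|g-g_Q|\lesssim\operatorname{osc}_Qg .$$

Put $M=\|\Lambda_g\|_{L^2(\nu)}\le\Psi(\Lambda_g)$. Three contributions to the gap in (3) are each at most $M/\sqrt N$ times a variable of bounded mean:

- For the root, use Lemma 9(b) and $\lambda_{Q_0}\le M$.
- Leaves outside $\mathcal T$ contribute $\lesssim N^{-1}\sum_{\mathcal T}\xi_Q\lambda_Q\ell_Q$ by Lemma 9(c). Apply Lemma 10 with $p=2$.
- A leaf $Q'\in\mathcal T$ has $\ell_{Q'}\le1/N$. It also has $\nu(Q')\ge1/N$, so $\lambda_{Q'}\le M\sqrt N$.

By Lemma 9(a,b), the middle sum in (3) contributes
$$\lesssim N^{-1/2}\sum_{Q\in\mathcal T_n}\xi_Q^{3/2}\,b_Q\sqrt{\nu(Q)}.\tag{4}$$
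For $s\ge0$, let $\mathcal F_s=\{Q\in\mathcal T_n:2^s\le\xi_Q<2^{s+1}\}$, and let $V_s$ be the sum of the areas of its squares. Then $\mathbb EV_s\lesssim n2^{-8s}$. Apply Lemma 12 to $\mathcal F_s$ with $A_l=n2^{-8s}w_l/W$. Since $\ln(1+n/A_l)\lesssim(1+s)\ln(eW/w_l)$, the quantity (4) is
$$\lesssim\Psi(\Lambda_g)\sqrt{\frac nN}\ \sum_{s\ge0}2^{3s/2}\sqrt{(1+s)(V_s/n+2^{-8s})}.$$
The last sum has bounded mean. This proves the proposition.

For Theorem 6, combine it with Lemma 8 for $\nu=\mu$. Take $\tau$ arbitrary in (i) and $\tau=L$ in (ii). ∎

### A.3 Proof of the Lower Bound in Theorem 6(i)

Let $q=d/\alpha$, the conjugate exponent of $p_*$. Put $Y=2^{\lfloor\log_2X\rfloor}$ and $\pi_l=\mathbb P(Y=2^l)$, ignoring levels of zero mass. For $\tau>0$, set
$$a_l=1\wedge(2^l/\tau)^{p_*},\qquad A=\sum_l\pi_la_l .$$
By continuity we can choose $\tau$ with $NA=\tau^q$. Using the threshold $2\tau$ in $\Phi_N$,
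$$\Phi_N(X)\le A+2N^{-1/q}\tau A^{1/p_*}=3A .$$
Also $(a_l2^{-l})^q\le\tau^{-q}a_l$, so
$$N\sum_l\pi_l(a_l2^{-l})^q\le1.\tag{5}$$

Let $\rho_l=(a_l2^{-l})^{1/\alpha}/16$ and $K_l=\lceil2N\pi_l\rceil$. Arrange $K_l$ points on a grid of spacing $2\rho_l$, filling successive layers orthogonal to the first axis. A layer holds at least $(2\rho_l)^{1-d}$ points, so the first coordinates span at most $K_l(2\rho_l)^d$. Enclose these points in a slab with an additional margin $2^{-l/\alpha}/8$ on each side. By (5), the widths sum to at most $4\cdot8^{-d}+1/2<1$, so the slabs fit side by side in the cube.

Let $\mu$ give mass $\pi_l/K_l\le1/(2N)$ to each point $z$ of level $l$. Attach to $z$ the bump
$$y\mapsto2^l\big(\rho_l^\alpha-|y-z|^\alpha\big)_+ .$$
It has height $16^{-\alpha}a_l$, is supported in its slab, and vanishes at all other points of the support of $\mu$.

Let $g$ be the supremum of any set of these bumps. On the slab of level $l$, its Hölder constant is at most $2^l$. If $z$ has level $l$ and $y$ lies outside that slab, then $2^l|y-z|^\alpha\ge8^{-\alpha}\ge|g(y)-g(z)|$. Hence $\Lambda_g(z)\le2^l$, and $g$ is admissible.

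Select the bumps at the unsampled points. Each point is unsampled with probability at least $1/2$, so
$$0\le\mathrm{gap}(g)\le16^{-\alpha}A,\qquad\mathbb E\,\mathrm{gap}(g)\ge\tfrac12\,16^{-\alpha}A.\tag{6}$$
Together with $\Phi_N(X)\le3A$, this proves the claim. ∎

### A.4 Proof of the Lower Bound in Theorem 6(ii)

**Step 1: Allocating scales.** Let $m\ge2$ be the least integer with $L\le2^{m-1}$. Over the at most $m$ levels with $\pi_l=\mathbb P(\mathrm{lev}(X)=l)>0$, define
$$x_l=4^l\pi_l,\quad x=\sum_lx_l\ge1,\quad h_l=\ln\frac{ex}{x_l},\quad\mathcal E=\sum_lx_lh_l\ge x,\quad u_l=\frac{x_lh_l}{\mathcal E}.$$
We have $w_l=\sum_{k\ge l}4^{l-k}x_k$. Using the test vector $\big(\sum_{k\ge l}2^{l-k-1}x_k/x\big)_l$ in (2),
$$\Psi(X)^2\le\sum_kx_k\sum_{l\le k}4^{l-k}(h_k+k-l+1)\lesssim\mathcal E.\tag{7}$$

Let $I=\{l:u_l\ge1/(4m)\}$, so that $\sum_Iu_l\ge3/4$. The inequality $y\ln(e/y)\le2\sqrt y$ shows that $x_l\ge(8m)^{-2}$ on $I$. Put $n=\lfloor\log_2N/288\rfloor$. If $C_0$ is large, then $n\ge4m^2$ and $\pi_l\ge N^{-1/2}$ on $I$.

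From now on all levels belong to $I$. Define
$$t_l=\lceil nu_l\rceil,\qquad B_l=1+\lfloor\log_{16}(1/u_l)\rfloor,\qquad v_l=\frac1{1024B_l}.$$
Since $\ln(1/u_l)\ge h_l-1-\ln h_l\ge h_l/2-1$, we have
$$m\le t_l\le2nu_l,\qquad1<16^{B_l}u_l\le16,\qquad B_l\gtrsim h_l.\tag{8}$$

**Step 2: Selecting levels.** For $k\le l$, let $D_{kl}=\sum_{k\le r\le l}t_r\le2n$, and set
$$\mathrm{load}_l=\sum_{k<l}\frac{16v_kt_k}{D_{kl}} .$$
Comparison with an integral gives $\sum_{l>k}t_l/D_{kl}\le\ln(2n/t_k)\le4B_k$. Therefore
$$\sum_lu_l\,\mathrm{load}_l\le\frac1n\sum_k64v_kB_kt_k\le\frac18 .$$
Call $l$ *good* if $\mathrm{load}_l\le1/2$. By Markov's inequality,
$$\sum_{l\text{ good}}u_l\ge1/2.\tag{9}$$

**Step 3: The distribution.** Start from the triangle with vertices $(0,0),(1,0),(0,1)$, and normalize its area to one. Repeatedly cut each triangle into 16 congruent children by lines parallel to its sides. Exactly one child of $T$ does not touch $\partial T$. Call it the *core* of $T$.

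Put
$$s_l=t_l+2\sum_{k<l}t_k,\qquad j_{l,i}=s_l+16^it_l\quad(0\le i\le B_l).$$
By (8), $j_{l,i}\le36n$. For the good levels, in increasing order, we construct sets $\Omega_{l,i}$ that are unions of triangles of generation $j_{l,i}$. The first set $\Omega_{l,0}$ will have area in $[v_l/2,v_l]$. Given $\Omega_{l,i}$, let $\Omega_{l,i+1}$ be the union of the cores of all its triangles of generation $j_{l,i+1}-1$. Each such step divides the area by 16. Write $S_l=\Omega_{l,B_l}$.

It remains to choose $\Omega_{l,0}$. For each good $k<l$, take the largest $i\le B_k$ with $16^it_k\le D_{kl}$. Since $s_l-s_k\ge D_{kl}$, the set $\Omega_{k,i}\supset S_k$ is a union of triangles of generation $s_l$. Its area is at most $16v_kt_k/D_{kl}$. For $i<B_k$ this follows from maximality, and for $i=B_k$ from $16^{-B_k}<u_k\le2t_k/D_{kl}$.

These sets have total area at most $\mathrm{load}_l\le1/2$. The cores of the remaining triangles of generation $s_l$ thus have total area at least $1/32$, and we choose $\Omega_{l,0}$ inside them. The required area is attainable because $16^{-j_{l,0}}\le16^{-2m}\le v_l/2$. By construction,
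$$\operatorname{dist}(\Omega_{l,0},S_k)\gtrsim4^{-s_l}\qquad\text{for good }k<l.\tag{10}$$

Let $\mu$ spread mass $\pi_l$ uniformly on $S_l$ for each good $l$, and put the remaining mass at $(1,1)$.

**Step 4: One block of scales.** Let $\varepsilon_1,\dots,\varepsilon_N$ be independent random signs. Fix a good $l$ and $i<B_l$, and let $J=\{j_{l,i},\dots,j_{l,i+1}-2\}$. For a triangle $T\subset\Omega_{l,i}$ of generation $j\in J$, let $\varphi_T$ be the continuous function that is affine on each child, equals $4^{-j}$ on the core, and vanishes outside the interior of $T$.

Define a map $F$ on each triangle of generation $j_{l,i+1}-1$ as follows. It fixes the boundary, sends the core to the centroid, and is affine on each child. Extend $F$ by the identity outside the initial triangle. It is Lipschitz with an absolute constant and maps each of these triangles into itself. Hence $\varphi_T\circ F$ is supported in $T$, takes values in $[0,4^{-j}]$, and equals $4^{-j}$ on the core of $T$. Set
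$$X_T=\sum_{r:\,Z_r\in S_l}\varepsilon_r\,\varphi_T(F(Z_r)).$$

Let $K_j=16^j\operatorname{area}(\Omega_{l,i})$ be the number of generation-$j$ triangles in $\Omega_{l,i}$. Each holds a fraction $1/K_j$ of $S_l$, and its core holds one sixteenth of that. So with $\sigma_j^2=16^{-j}N\pi_l/K_j$,
$$\sigma_j^2/16\le\mathbb EX_T^2\le\sigma_j^2 .$$
Since $K_j\le16^{36n}\le\sqrt N$, we have $N\pi_l/K_j\ge1$, and thus $\mathbb EX_T^4\le4\sigma_j^4$. Hölder's inequality now gives $\mathbb E|X_T|\ge c\sigma_j$.

Let $f_j$ be the sum of $\operatorname{sign}(X_T)\varphi_T$ over the generations in $J$ before $j$. For any values of the signs, $\nabla f_j$ is constant on generation-$j$ triangles. It is a martingale with bounded increments under the uniform measure on $\Omega_{l,i}$, because $\int_T\nabla\varphi_T=0$.

Keep a triangle $T$ of generation $j$ if $|\nabla f_{j'}|\le R\sqrt{|J|}$ on $T$ for all $j'\le j$. By Doob's inequality, at most $CK_j/R^2$ triangles of generation $j$ are dropped. For a large absolute constant $R$, Cauchy–Schwarz gives
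$$\mathbb E\sum_{T\text{ kept, generation }j}|X_T|\ge\Big(c-\frac{\sqrt C}R\Big)K_j\sigma_j\gtrsim\sqrt{N\pi_l16^{-i}v_l}.$$

The sum $f$ of the kept signed bumps is the stopped sum, so $|\nabla f|\lesssim\sqrt{|J|}$. Put $g_{l,i}=c|J|^{-1/2}f\circ F$, with $c$ small enough that $g_{l,i}$ is 1-Lipschitz. This function does not depend on the signs of samples outside $S_l$, so those samples contribute zero in expectation. Since $|J|\ge16^it_l$,
$$\mathbb E\sum_{r\le N}\varepsilon_r\,g_{l,i}(Z_r)\gtrsim\sqrt{N\pi_lt_lv_l}.\tag{11}$$

**Step 5: Adding the blocks.** The function $g_{l,i}$ vanishes outside $\Omega_{l,i}$ and is constant on each triangle of $\Omega_{l,i+1}$. For fixed $l$ the gradients therefore have essentially disjoint supports, and $g_l=\sum_{i<B_l}g_{l,i}$ is still 1-Lipschitz.

Moreover, $g_l$ vanishes on all edges of generation $j_{l,0}$, so $|g_l|\le4^{-s_l-t_l}$. By (10), its slope on earlier sets $S_k$ is $\lesssim4^{-t_l}\le4^{-m}$. The same holds at $(1,1)$.

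For a small absolute constant $c$, the function $g=c\sum_{l\text{ good}}2^lg_l$ consequently satisfies
$$|g|\le\tfrac12,\qquad\Lambda_g\le2^{l-1}\text{ on }S_l,\qquad\Lambda_g(1,1)\le1,\qquad\mathrm{Lip}(g)\le L .$$
Thus $g+1/2$ is admissible, whatever the signs. By (11), (8) and (9),
$$\mathbb E\sum_r\varepsilon_rg(Z_r)\gtrsim\sum_{l\text{ good}}\sqrt{Nn\,x_lu_lB_l}\gtrsim\sqrt{Nn\,\mathcal E}\sum_{l\text{ good}}u_l\gtrsim\sqrt{Nn\,\mathcal E}.$$
The possible functions $g$ form a finite symmetric class. Symmetrization gives
$$2\,\mathbb E\sup_g\mathrm{gap}(g)\ge\mathbb E\sup_g\frac1N\sum_r\varepsilon_rg(Z_r)-\frac1{\sqrt N}.$$
The last term is negligible when $C_0$ is large, and (7) completes the proof. ∎

### A.5 Proofs of Corollaries 4 and 5

**Upper bounds in Corollary 4.** The first two rows follow from Proposition 7(i), Lemma 8 with $\tau\to\infty$, and monotonicity in $p$.

For the planar rows, truncate at $\tau=L\wedge\sqrt N$, at cost at most $1/N$. If $p=2$, then $W\lesssim1$ and there are $O(\log\tau)$ levels, so (2) gives $\Psi^2\lesssim\log\log\tau$. If $p>2$, the $w_l$ decay geometrically, and $u_l=2^{-l-1}$ gives $\Psi\lesssim1$.

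**Lower bounds in Corollary 4.** In both constructions the samples can be coupled with independent copies $X_i$ of $X$ so that $\Lambda_g(Z_i)\le X_i$ for every function used. Rows two and four follow by taking $X\equiv1$. For bounded $N$, Appendix A.3 with $X\equiv1$ gives all the claims.

For $p<p_*$ and $1\le M\le N^{\alpha/d}$, put $\eta=(MN^{-\alpha/d})^\theta$. Let $X=M\eta^{-1/p}$ with probability $\eta$, and $X=1$ otherwise. Since $1/\theta=1/p+\alpha/d$,
$$\mathbb EX^p\le2M^p,\qquad\Phi_N(X)\ge\eta.\tag{12}$$
Taking $M=1$ and rescaling $g$ by a constant proves row one for $\nu=\mu$. The event $N^{-1}\sum X_i^p\le8$ has probability at least $3/4$. By (6), it carries an expected gap of at least $16^{-\alpha}A/4$, which handles $\nu=\mu^N$.

For the planar case with $p=2$, take the largest integer $r\ge0$ with $2^r\le L$ and $\log N\ge C_0\log^2(2^r)$. Let $X=2^l$ with probability $4^{-l}/r$ for $1\le l\le r$, and $X=1$ otherwise. Then $\mathbb EX^2\le2$, and (2) gives
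$$\Psi(X)^2\gtrsim\log(1+r)\asymp\log\log(L\wedge N).$$
Apply Appendix A.4 and rescale $g$ by a constant. For $\nu=\mu^N$, Chebyshev's inequality shows that $N^{-1}\sum X_i^2>4$ has probability $\lesssim4^r/N=o(N^{-1/2})$, which is negligible.

**Corollary 5.** Symmetrization and contraction bound the left side by a constant times the Rademacher average of $\mathcal F_M$, plus $O(N^{-1/2})$. The class is closed under $f\mapsto1-f$. So this average is $\lesssim\mathbb E\sup_{\mathcal F_M}\mathrm{gap}(f)+N^{-1/2}$, with the gap taken for the law of $x$. Lemma 8 and Proposition 7(i) with $p=1$ give the upper bound.

For the lower bound, use (12) with $p=1$ in Appendix A.3. Include each bump independently with probability $1/2$, and let $f=g/2\in\mathcal F_M$. The label at an unsampled point is independent of the data, so any learner has expected error at least a quarter of the bump's height there. Its expected risk is therefore $\gtrsim A\gtrsim\eta$. ∎

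## Appendix B. Helper Lemmas

### B.1 Truncation

**Lemma 8.** *Let $g:\mathcal Z\to[0,1]$, where $\mathcal Z\subset\mathbb R^d$ is Borel, and let $\tau\ge0$. For either choice of $\nu$ there is $\tilde g:\mathbb R^d\to[0,1]$ with $\mathrm{Lip}_\alpha(\tilde g)\le\tau$, with $\Lambda_{\tilde g}\le\Lambda_g\wedge\tau$ on $\mathcal Z$, and with*
$$\mathrm{gap}(g)\le\mathrm{gap}(\tilde g)+\nu(\Lambda_g>\tau).$$

*Proof.* Let $E=\{\Lambda_g\le\tau\}$. If $E$ is empty, take a constant. Otherwise set
$$g^+(y)=1\wedge\inf_{z\in E}\big(g(z)+\Lambda_g(z)|y-z|^\alpha\big).$$
This function has Hölder constant at most $\tau$, dominates $g$ on $\mathcal Z$, and equals $g$ on $E$. For $z,z'\in E$ and any $y$,
$$g(z)-g(z')\le(\Lambda_g(z)\wedge\Lambda_g(z'))|z-z'|^\alpha\le\Lambda_g(z)|y-z|^\alpha+\Lambda_g(z')|y-z'|^\alpha .$$
Hence $|g^+(y)-g(z)|\le\Lambda_g(z)|y-z|^\alpha$ for $z\in E$. For $\nu=\mu^N$, take $\tilde g=g^+$. For $\nu=\mu$, take the minorant $\tilde g=1-(1-g)^+$, where the superscript denotes the same envelope. ∎

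### B.2 Sums over Dyadic Cubes

Each generation of dyadic cubes partitions $[0,1]^d$. For a cube $Q$, let $\ell_Q$ be its side, $|Q|$ its volume, $m_Q=N\mu(Q)$ and $\lambda_Q=\inf_Q\Lambda_g$. Call $Q$ *heavy* if $m_Q\ge1$. The heavy cubes containing at least one sample form a tree $\mathcal T$ rooted at $Q_0$.

**Lemma 9.** *There are random variables $\xi_Q\ge1$, indexed by heavy cubes, with $\mathbb E\xi_Q^r\le C_r$ for every $r$, such that for $Q\in\mathcal T$:*

*(a) $\mu(Q)\le\xi_Q\,\nu(Q)$ for both choices of $\nu$;*

*(b) $\big|\int_{Q'}\phi\,d(\mu-\mu^N)\big|\le N^{-1}\xi_Q\sqrt{m_Q}\,\sup_{Q'}|\phi|$ for every child $Q'$ and every affine $\phi$;*

*(c) $(\mu+\mu^N)(Q')\le\xi_Q/N$ for every child $Q'\notin\mathcal T$.*

*Proof.* It suffices to find one variable for each property and add them to $1$.

For (a), the ratio $m_Q/\max\{1,N_Q\}$ is always at most $m_Q$, and it is at most $2$ except with probability $e^{-m_Q/8}$. For (b), apply Rosenthal's inequality to a basis of affine functions bounded by one on $Q'$, using $m_Q\ge1$. For (c), use $1+N_{Q'}$ if $Q'$ is not heavy, and $m_{Q'}\mathbf 1\{N_{Q'}=0\}$ if it is. The first is one plus a binomial variable of mean below one. The second is nonzero with probability at most $e^{-m_{Q'}}$. ∎

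**Lemma 10.** *Let $1\le p\le p_*$, with $\gamma,\theta$ as in Proposition 7 and $\gamma=1/2$ allowed. For $j\ge0$, let $\mathcal D_j=\{Q:2^j\le m_Q<2^{j+1}\}$. There are random variables $\Xi_j$ with $\mathbb E\Xi_j\lesssim1$ such that, for all $g$,*
$$\sum_{Q\in\mathcal T\cap\mathcal D_j}\xi_Q(\lambda_Q\ell_Q^\alpha)^\theta\le\Xi_j\,(N2^{-j})^{1-\gamma}\,\|\Lambda_g\|_{L^p(\nu)}^\theta .$$

*Proof.* A cube of $\mathcal D_j$ cannot contain two disjoint cubes of $\mathcal D_j$. Let $\mathcal D_{j,i}$ consist of the members lying $i$ generations below a maximal member. These cubes are disjoint, with total volume at most $2^{-id}$. By Lemma 9(a),
$$\sum_{Q\in\mathcal T\cap\mathcal D_{j,i}}\lambda_Q^p/\xi_Q\le N2^{-j}\|\Lambda_g\|_{L^p(\nu)}^p .$$
Since $p(1-\gamma)=\theta$ and $d\gamma=\alpha\theta$,
$$\xi_Q(\lambda_Q\ell_Q^\alpha)^\theta=(\lambda_Q^p/\xi_Q)^{1-\gamma}\big(\xi_Q^{(2-\gamma)/\gamma}|Q|\big)^\gamma .$$
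Hölder's inequality gives the claim with $\Xi_j=\sum_i\big(\sum_{Q\in\mathcal D_{j,i}}\xi_Q^{(2-\gamma)/\gamma}|Q|\big)^\gamma$. By Jensen's inequality, $\mathbb E\Xi_j\lesssim\sum_i2^{-id\gamma}$. ∎

### B.3 Affine Approximation in the Plane

Let $g:\mathbb R^2\to\mathbb R$ be Lipschitz, and let $b_Q(g)^2=\min_{\phi\text{ affine}}|Q|^{-1}\int_Q(g-\phi)^2$.

**Lemma 11.** *For every dyadic square $R$ and $t>0$, with $E=\{\Lambda_g\le t\}$,*
$$\sum_{Q\subset R,\ Q\cap E\ne\emptyset}b_Q(g)^2\lesssim t^2|R| .$$

*Proof.* Assume $E\neq\emptyset$, and let $f$ be a $t$-Lipschitz extension of $g|_E$. Then $|g-f|\le2t\operatorname{dist}(\cdot,E)$. A square that contains $y$ and meets $E$ has side at least $\operatorname{dist}(y,E)/\sqrt2$. Summing over the squares in the statement,
$$\sum_Qb_Q(g-f)^2\le4t^2\int_R\operatorname{dist}(y,E)^2\sum_{Q\ni y}\ell_Q^{-2}\,dy\lesssim t^2|R| .$$

To treat $f$, subtract a constant and multiply by a cutoff equal to one on $R$. We may then assume that $f$ has compact support and $\int|\nabla f|^2\lesssim t^2|R|$. For squares of side $\ell$, split $f$ at frequency $1/\ell$. Use the second-order Poincaré inequality for the low frequencies and the approximant zero for the high ones. This gives
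$$\sum_{\ell_Q=\ell}b_Q(f)^2\lesssim\int\ell^{-2}\big(1\wedge\ell^4|\omega|^4\big)|\hat f(\omega)|^2\,d\omega .$$
The sum of these multipliers over dyadic $\ell$ is $\lesssim|\omega|^2$, which proves the lemma. ∎

**Lemma 12.** *Let $\mathcal F$ be a family of dyadic subsquares of $[0,1]^2$ from at most $n$ generations, and put $V=\sum_{\mathcal F}|Q|$. Let $w_l$ be the weights of $\Lambda_g$ under $\nu$. For any numbers $A_l>0$, indexed by the levels with $w_l>0$,*
$$\sum_{Q\in\mathcal F}b_Q(g)\sqrt{\nu(Q)}\lesssim\Big(V+\sum_lA_l\Big)^{1/2}\Big(\sum_lw_l\ln(1+n/A_l)\Big)^{1/2}.$$

*Proof.* Remove the squares of zero $\nu$-mass. Let $\mathcal F_l$ consist of the squares on which the minimum of $\mathrm{lev}(\Lambda_g)$ is $l$. For $Q\in\mathcal F_l$, let $a(Q)$ count the members of $\mathcal F_l$ that contain $Q$, including $Q$ itself.

Apply Lemma 11 with $t=2^l$ to each $R\in\mathcal F_l$ and to the unit square. This gives
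$$\sum_{Q\in\mathcal F_l}(a(Q)+A_l)\,4^{-l}b_Q(g)^2\lesssim\sum_{R\in\mathcal F_l}|R|+A_l .$$
The members of $\mathcal F_l$ containing a given point have distinct values of $a$ in $\{1,\dots,n\}$. Also, $\mathrm{lev}(\Lambda_g)\ge l$ on every member of $\mathcal F_l$. Hence
$$\sum_{Q\in\mathcal F_l}\frac{4^l\nu(Q)}{a(Q)+A_l}\le w_l\sum_{a=1}^n\frac1{a+A_l}\le w_l\ln(1+n/A_l).$$
Sum both inequalities over $l$ and apply Cauchy–Schwarz. ∎
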